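# Implicit ℓ¹-regularization of quadratically reparameterized regression at every scale of initialization: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient flow on a diagonal linear network with small initialization α selects an interpolator close to an ℓ¹-minimizer $x^*$. For depth two, Matt and Stöger showed that the distance is of order $\alpha^{1-\varrho}$ as $\alpha\to0$. Their lower bound applies only once the error is below the smallest nonzero entry of $x^*$, and their two bounds differ by a power of the condition number of $x^*$.**

We determine the error for every $\alpha>0$ and every feasible target, up to factors that depend on the design matrix alone. It is the best trade-off between the mass of the discarded entries of $x^*$ and a null-space term for the retained entries. No uniqueness assumption is needed. If the kernel of the design contains a positive vector, a second upper bound replaces the dependence on the circuit imbalance by a logarithmic factor. Both upper bounds are sharp up to absolute constants, and the lower bound is sharp up to a logarithm. We also identify the optimal exponent in α that holds uniformly over all targets.

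## I. Introduction

An overparameterized model can fit its training data in many ways, and the training algorithm decides which fit is returned. Diagonal linear networks are among the few models in which this *implicit regularization* can be quantified.

Given $A\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$, consider gradient flow on the loss
$$\widetilde{\mathcal L}(u)=\|Au^{\odot2}-y\|_2^2,\qquad u_0=\sqrt\alpha\,\mathbb 1 .$$
The time derivative of $\log u_t$ lies in the range of $A^\top$. Hence the model $x_t=u_t^{\odot 2}$ stays on the manifold
$$\mathcal M_\alpha:=\{\alpha\exp(A^\top\lambda):\lambda\in\mathbb R^N\},$$
where functions act entrywise. Its limit is the Bregman projection [3], [4]
$$x^\infty(\alpha):=\operatorname*{arg\,min}_{x\ge0:\,Ax=y}B_E(x,\alpha\mathbb 1),\qquad B_E(x,z)=\sum_i\Big(x_i\log\frac{x_i}{z_i}-x_i+z_i\Big),$$
associated with $E(x)=\sum_i(x_i\log x_i-x_i)$. We take this formula as the definition of $x^\infty(\alpha)$. As $\alpha\to0$, it tends to an ℓ¹-minimizer $x^*$, and we study
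$$\Delta(\alpha):=\|x^\infty(\alpha)-x^*\|_1 .$$

Logarithmic rates for the gap in the ℓ¹-norms were obtained in [4], [5]. Wind, Antun and Hansen [6, Theorem 2.1] proved a bound $C\|y\|_2^{1-p}\alpha^p$ for the signed network $u^{\odot2}-v^{\odot2}$. There $C$ and $p$ depend only on the design, but the best $p$ is not identified.

The closest work is that of Matt and Stöger [1]. For a unique minimizer with support $\mathcal S$, they showed that
$$(1-o(1))\,\frac{\|x^*\|_\infty^{\varrho}}{\kappa_*^{\varrho^-}}\le\frac{\Delta(\alpha)}{\alpha^{1-\varrho}}\le(1+\tilde\varrho)\,|\mathcal S^c|\,\kappa_*^{\varrho^-}\big(\min_{i\in\mathcal S}x_i^*\big)^{\varrho}\tag{I.1}$$
for small α. Here $\kappa_*=\|x^*\|_\infty/\min_{i\in\mathcal S}x^*_i$. The constants $\varrho,\varrho^-,\tilde\varrho$ are the suprema of $-\sum_{i\in\mathcal S}n_i$, $\sum_{i\in\mathcal S:n_i<0}|n_i|$ and $\|n_{\mathcal S}\|_1$ over all $n\in\ker A$ with $n_{\mathcal S^c}\ge0$ and $\|n_{\mathcal S^c}\|_1=1$. In [2] the same authors treat signed and deep networks and non-unique minimizers, and show that each of their constants is attained on some instance.

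On a given instance, however, the two sides of (I.1) differ by $(1+\tilde\varrho)|\mathcal S^c|\kappa_*^{2\varrho^--\varrho}$. This can be unbounded even for a fixed matrix. Moreover, when $x^*$ has small entries, the power law $\alpha^{1-\varrho}$ describes only the last of several regimes, so better asymptotic constants cannot give a uniform estimate.

The projection $x^\infty(\alpha)$ also solves an entropically penalized linear program. Such programs were analyzed asymptotically in [7], and explicit upper bounds are given in [8], [9]. These involve the gaps between vertices or the smallest nonzero entry of the solution. The orders of magnitude of related toric intersection points are studied by tropical methods in [10].

In this paper we give an explicit function $\Phi$ such that $\Delta(\alpha)\asymp\Phi(\alpha)$ simultaneously for all α and all $y$. Its form resembles the best $s$-term bounds of compressive sensing [11], but it bounds the error from both sides. To our knowledge, no two-sided estimate with this uniformity was known. We also determine the best exponent that is uniform in $y$.

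From [1] we take the idea of testing the optimality condition against null-space vectors. We combine it with conformal circuit decompositions, a standard tool for proximity results in linear and separable convex programming [12], [13].

## II. Main Results

We need only one assumption.

**Assumption II.1.** The set $P:=\{x\ge0:Ax=y\}$ is non-empty.

Let $x^*$ be the minimizer of $E$ among the ℓ¹-minimizers in $P$, and let $\mathcal S$ be its support. For $T\subset[d]$ put
$$\mathcal N_T:=\{n\in\ker A:n_{T^c}\ge0\},\qquad\mathcal N^1_T:=\{n\in\mathcal N_T:\|n_{T^c}\|_1=1\}.$$
For $T\subset\mathcal S$ define $\sigma_T:=\|x^*_{T^c}\|_1$ and $\pi_T(n):=\alpha\prod_{i\in T}(\alpha/x_i^*)^{n_i}$, as well as
$$\theta_T(\alpha):=\sup_{n\in\mathcal N_T^1}\pi_T(n),\qquad\Theta_T(\alpha):=\sup_{n\in\mathcal N^1_T}\pi_T(n)\prod_{j\notin T}n_j^{-n_j}.$$
Here $0^0=1$, and both suprema are $0$ if $\mathcal N_T^1=\emptyset$. The last product is the exponential of an entropy, so $\theta_T\le\Theta_T\le|T^c|\,\theta_T$. The function governing the error is
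$$\boxed{\ \Phi(\alpha):=\min_{T\subset\mathcal S}\big(\sigma_T+\Theta_T(\alpha)\big).\ }$$

A *circuit* is a nonzero vector of $\ker A$ with inclusion-minimal support. We use three constants:
$$\begin{aligned}
\tau&:=\max\{\|g\|_1/\|g_{T^c}\|_1:\ T\subset\mathcal S,\ g\in\mathcal N_T\text{ a circuit},\ g_{T^c}\ne0\},\\
\chi&:=\max\{\|g\|_1/|g_i|:\ g\text{ a circuit},\ g_i\neq0\},\\
\omega&:=\max_{i\in[d]}\ \inf\{\|v\|_1:\ v\in\ker A,\ v\ge0,\ v_i=1\}.
\end{aligned}$$
Empty maxima are set to $1$, so $1\le\tau\le\chi$. In the setting of [1] we have $\tau=1+\tilde\varrho$, see Lemma III.1. The constant χ is an ℓ¹-version of the circuit imbalance [12]. The constant ω is finite exactly when $\ker A$ contains a strictly positive vector. Both χ and ω depend only on $A$.

**Theorem II.2.** *Let Assumption II.1 hold and let $\alpha>0$ be arbitrary.*

*(a) **Upper bound.** We have*
$$\Delta(\alpha)\le\min_{T\subset\mathcal S}\big(\chi\sigma_T+\tau\Theta_T(\alpha)\big)\le\chi\,\Phi(\alpha).\tag{II.1}$$
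*If $\omega<\infty$ and $\Lambda:=\omega\log(2d+\|x^*\|_1/\alpha)$, then also*
$$\Delta(\alpha)\le\frac{2\tau\Lambda}{\log(1+\Lambda)}\,\Phi(\alpha).\tag{II.2}$$

*(b) **Lower bound.** We have*
$$\Delta(\alpha)\ge\frac{\Phi(\alpha)}{5\tau}.\tag{II.3}$$
*The same lower bound holds for $\|z-x^*\|_1$ at every $z\in\mathcal M_\alpha$, and hence at every time along the gradient flow.*

*(c) **Exact constants.** For $\emptyset\ne T\subset\mathcal S$, let $\eta_T:=2\tau(\chi\sigma_T+\tau\Theta_T)/\min_{i\in T}x_i^*$. Then*
$$(1-\eta_T)\Theta_T\le\|x^\infty_{T^c}\|_1\le\Theta_T+2\chi\sigma_T,\qquad(1-\eta_T)\theta_T\le\|x^\infty_{T^c}\|_\infty .$$

In particular, $\Phi/(5\chi)\le\Delta\le\chi\Phi$ for all $y$ and α. Part (c) gives $\|x^\infty_{T^c}\|_1=(1+o(1))\Theta_T$ in every window $\chi\sigma_T\ll\Theta_T\ll\tau^{-2}\min_{i\in T}x^*_i$, including the intermediate ones.

At the cost of a factor $2d$, it suffices to retain the largest entries. Let $x^*_{(1)}\ge\dots\ge x^*_{(d)}\ge x^*_{(d+1)}:=0$ be the ordered entries, and let $T_s$ index the first $s$ of them.

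**Corollary II.3.** *Let $\varphi(\alpha):=\min_{0\le s\le|\mathcal S|}\max\{x^*_{(s+1)},\theta_{T_s}(\alpha)\}$. Then $\varphi\le\Phi\le2d\varphi$, and therefore*
$$\frac{\varphi(\alpha)}{5\tau}\le\Delta(\alpha)\le2d\chi\,\varphi(\alpha)\qquad\text{for all }\alpha>0 .$$

The value $\varphi(\alpha)$ is found by solving $|\mathcal S|+1$ linear programs. Unless φ vanishes identically, its graph on doubly logarithmic axes is piecewise linear.

We next ask which single power of α is valid without any dependence on $\kappa_*$. Let $\mathcal F$ be the family of supports of $x^*$ that occur for the given $A$ as $y\ne0$ varies. For $F\in\mathcal F$, put
$$\varrho_F:=\sup_{n\in\mathcal N_F^1}\Big(-\sum_{i\in F}n_i\Big)\in[-\infty,1).$$
If $\varrho_{\mathcal S}=-\infty$, then $\Theta_{\mathcal S}=0$ and $\Delta\equiv0$.

**Theorem II.4.** *(a) Suppose $y\neq0$ and $\varrho_{\mathcal S}>-\infty$. Let $\hat\varrho:=\max\{\varrho_F:F\in\mathcal F,\ F\subset\mathcal S\}<1$. Then*
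$$\Delta(\alpha)\le\tau d\,\|x^*\|_\infty^{\hat\varrho}\,\alpha^{1-\hat\varrho}\qquad\text{for all }0<\alpha<\|x^*\|_\infty .$$

*(b) Suppose $\gamma(A):=\inf_{F\in\mathcal F}(1-\varrho_F)$ is finite. Then $\gamma(A)$ is the largest $p$ for which a bound $\Delta(\alpha)\le C(A)\|x^*\|_\infty^{1-p}\alpha^p$ holds for all feasible $y\ne0$ and all $0<\alpha<\|x^*\|_\infty$.*

The factors in Theorem II.2 leave little room for improvement.

**Proposition II.5.** *(i) There are instances with arbitrarily large τ and Λ on which $\Delta(\alpha)$ is at least $1/40$ times each of $\chi\Phi(\alpha)$ and the right-hand side of (II.2).*

*(ii) There are instances with arbitrarily large τ on which $\Delta(\alpha)\le6\,\frac{\log\tau}{\tau}\,\Phi(\alpha)$.*

*(iii) If $\omega=\infty$, the ratio $\Delta/\Phi$ can be arbitrarily large while $\tau$, $d$ and $\|x^*\|_1/\alpha$ stay bounded.*

Three remarks relate these statements to earlier work.

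**Remark (the case $T=\mathcal S$).** In the setting of [1], let $\mu=\min_{i\in\mathcal S}x_i^*$. For any $b>0$,
$$\pi_{\mathcal S}(n)=\alpha\,(b/\alpha)^{-\sum_{i\in\mathcal S}n_i}\prod_{i\in\mathcal S}(x_i^*/b)^{-n_i}.$$
As in [1], take $b=\mu$ for an upper estimate. For a lower estimate, take $b=\|x^*\|_\infty$ and an $n$ attaining ϱ. For $\alpha\le\mu$ this gives
$$\|x^*\|_\infty^\varrho\kappa_*^{-\varrho^-}\alpha^{1-\varrho}\le\theta_{\mathcal S}\le\Theta_{\mathcal S}\le|\mathcal S^c|\kappa_*^{\varrho^-}\mu^\varrho\alpha^{1-\varrho}.$$
Thus the single choice $T=\mathcal S$ in (a) and (c) implies (I.1), including the ℓ^∞-form of the lower bound.

**Remark (several regimes).** Let $0<\varepsilon<1$ and
$$A=\begin{pmatrix}1&0&1/2&3/4\\0&1&0&1/8\end{pmatrix},\qquad y=\begin{pmatrix}1\\ \varepsilon\end{pmatrix}.$$
Then $x^*=(1,\varepsilon,0,0)$, $\theta_{\{1\}}=\sqrt\alpha$ and $\theta_{\{1,2\}}=\max\{\sqrt\alpha,(\varepsilon\alpha)^{1/8}\}$. Corollary II.3 gives, with absolute constants,
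$$\Delta(\alpha)\asymp\begin{cases}\sqrt\alpha,&\varepsilon^2\le\alpha\le1,\\ \varepsilon,&\varepsilon^7\le\alpha\le\varepsilon^2,\\(\varepsilon\alpha)^{1/8},&\alpha\le\varepsilon^7.\end{cases}$$
The theorem of [1] gives $\Delta\lesssim\alpha^{1/8}$, and it gives $\Delta\gtrsim\varepsilon^{7/8}\alpha^{1/8}$ only for $\alpha\lesssim\varepsilon^8$. Even the correct asymptotic order $(\varepsilon\alpha)^{1/8}$ is too large by a factor $\varepsilon^{-5/8}$ at $\alpha=\varepsilon^2$.

**Remark (signed networks).** The network $u^{\odot2}-v^{\odot2}$ with design $B\in\mathbb R^{N\times k}$ is the positive network with $A=[B,-B]$ and $d=2k$. Every circuit of $A$ is either a multiple of some $e_i+e_{i+k}$ or a *lift* of a circuit $h$ of $B$. A lift places, for each $i$, either $h_i$ at position $i$ or $-h_i$ at position $i+k$. Hence $\omega\le2$. For a unique minimizer, $\tau\le\max\{2,1+\tilde\varrho\}$, with $\tilde\varrho$ as defined in [2]. So (II.2) and (II.3) match up to $\tau^2$ and a logarithm, for every design.

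Write $x^\infty=(p,q)$ and $x^*=(\xi_+,\xi_-)$, where ξ is a signed ℓ¹-minimizer. Lemma III.2 gives $p_iq_i=\alpha^2$, so $\min\{p_i,q_i\}\le\alpha$ and
$$\Delta(\alpha)-d\alpha\le\|(p-q)-\xi\|_1\le\Delta(\alpha).$$
Our bounds on Δ therefore carry over, the lower ones up to the term $d\alpha$. Also, $\|x^*\|_\infty$ and $\|y\|_2$ are comparable up to constants depending on $B$. Thus, whenever $\gamma([B,-B])<1$, this number is the optimal small-initialization exponent in the depth-two bound of [6].

## III. Proofs

### A. Technical preliminaries

A vector $g$ *conforms* to $n$ if $g_in_i>0$ whenever $g_i\ne0$. Every $n\in\ker A$ is a finite sum of circuits conforming to $n$ [12, Lemma 2.1]. Such a sum has no cancellation, so ℓ¹-norms over any index set add up. If $n\in\mathcal N_T$, then all these circuits lie in $\mathcal N_T$.

We defer the proof of the first lemma to Section III-E.

**Lemma III.1.** *Let $T\subset\mathcal S$.*

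*(i) If the ℓ¹-minimizer is unique and $\mathcal N_{\mathcal S}\ne\{0\}$, then $\tau=1+\tilde\varrho$.*

*(ii) We have $\Theta_T(\alpha)=\inf\{\|z_{T^c}\|_1:z\in\mathcal M_\alpha,\ z_T=x^*_T\}<\infty$.*

*(iii) If $\mathcal N_T^1\neq\emptyset$, then $\theta_T$ is a maximum of finitely many functions $c\alpha^p$ with $c>0$. For $T=\mathcal S$, the smallest exponent is $1-\varrho_{\mathcal S}>0$.*

Throughout, terms with a zero coefficient in front of a logarithm are read as zero. Part (i) of the next lemma is the optimality condition used in [1]; its support statement goes back to [6].

**Lemma III.2.** *(i) The vector $x^\infty$ is positive on $\mathcal S$ and on the support of every $n\in\mathcal N_{\mathcal S}$. For all such $n$ and all $z\in\mathcal M_\alpha\cup\{x^\infty\}$,*
$$\sum_in_i\log(z_i/\alpha)=0.\tag{III.1}$$

*(ii) Every ℓ¹-minimizer is supported in $\mathcal S$. If $n\in\ker A$ is supported in $\mathcal S$, then $\sum_in_i=\sum_in_i\log x_i^*=0$. Hence $\mathbb 1_{\mathcal S}$ and $\log x^*_{\mathcal S}$ lie in $\operatorname{range}(A_{\mathcal S}^\top)$.*

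*Proof.* The function $t\log t$ has right derivative $-\infty$ at $0$. So if $E$ plus a linear function is minimized over a convex subset of the orthant, the support of the minimizer contains the support of every point of that set.

(i) Apply this to $P$, which contains $x^*$ and $x^*+\epsilon n$ for small $\epsilon>0$. It follows that $x^\infty\pm\epsilon n\in P$ for small ϵ, and differentiation gives (III.1) for $x^\infty$. For $z\in\mathcal M_\alpha$, it follows from $An=0$.

(ii) The first claim is the same observation for the set of ℓ¹-minimizers. If $n$ is supported in $\mathcal S$, then $x^*\pm\epsilon n\in P$, which forces $\sum_in_i=0$. Both points are therefore ℓ¹-minimizers, and we differentiate $E$ along $n$. □

The lower bounds rest on the following comparison.

**Lemma III.3.** *Let $z\in\mathcal M_\alpha\cup\{x^\infty\}$, $T\subset\mathcal S$ and $\delta\geq0$. Suppose $|\log(z_i/x_i^*)|\le\delta$ for all $i\in T$. Then*
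$$\Theta_T\le e^{(\tau-1)\delta}\|z_{T^c}\|_1,\qquad\theta_T\le e^{(\tau-1)\delta}\|z_{T^c}\|_\infty .$$

*Proof.* Decompose $n\in\mathcal N_T^1$ into conforming circuits and discard those supported in $T$. This does not change $n_{T^c}$, and by Lemma III.2(ii) it does not change $\pi_T(n)$. We may thus assume $\|n\|_1\le\tau$, that is, $\|n_T\|_1\le\tau-1$. By (III.1),
$$\pi_T(n)\le e^{(\tau-1)\delta}\,\alpha\prod_{i\in T}(\alpha/z_i)^{n_i}=e^{(\tau-1)\delta}\prod_{j\notin T}z_j^{n_j}.$$
The last product is at most $\|z_{T^c}\|_\infty$. The weighted AM–GM inequality gives $\prod_{j\notin T}z_j^{n_j}n_j^{-n_j}\le\|z_{T^c}\|_1$. Taking suprema proves both claims. □

### B. Proof of the main theorem

Put $n:=x^\infty-x^*\in\mathcal N_{\mathcal S}$ and fix a decomposition of $n$ into conforming circuits. None of these circuits is supported in $\mathcal S$. Indeed, for such a circuit $g$, Lemma III.2 would give $\sum_ig_i\log(x_i^\infty/x_i^*)=0$, whereas conformity makes this sum positive. The definition of τ now yields
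$$\Delta(\alpha)\le\tau\|x^\infty_{\mathcal S^c}\|_1.\tag{III.2}$$

*Proof of Theorem II.2(a).* Fix $T\subset\mathcal S$. Write $n=n'+n''$, where $n'$ is the sum of those circuits of the decomposition that lie in $\mathcal N_T$.

Each circuit $g$ in $n''$ has a negative entry in $T^c$, so $\|g\|_1\le\chi\|(g_{T^c})_-\|_1$. Summing and using $n\ge-x^*$, we obtain
$$\|n''\|_1\le\chi\|(n_{T^c})_-\|_1\le\chi\sigma_T.\tag{III.3}$$

Let $r:=\|n'_{T^c}\|_1$. No circuit in $n'$ is supported in $T$, so $\|n'\|_1\le\tau r$. We claim that
$$r\le\Theta_T.\tag{III.4}$$
Assume $r>0$. Since $n'$ conforms to $n$, we have $n_i'\log(x_i^\infty/x_i^*)\ge0$ for $i\in T$. If $j\notin T$ and $n_j'>0$, then $x^\infty_j\ge n_j\ge n'_j$. Applying (III.1) to $\nu:=n'/r\in\mathcal N_T^1$ therefore gives
$$0\ge\sum_{i\in T}\nu_i\log\frac{x_i^*}{\alpha}+\sum_{j\notin T}\nu_j\log\frac{r\nu_j}{\alpha}=\log r-\log\Big(\pi_T(\nu)\prod_{j\notin T}\nu_j^{-\nu_j}\Big).$$
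This proves (III.4). Together with (III.3), it proves (II.1).

We turn to (II.2). Put $M:=2d\alpha+\|x^*\|_1$ and $L:=\log(M/\alpha)$, so that $\Lambda=\omega L$. We first check that $X:=\|x^\infty\|_\infty\le M$. By (III.1) and the inequality $t\log(t/\alpha)\ge-\alpha/e$,
$$X\log\frac X\alpha-\frac{d\alpha}e\le\sum_ix_i^\infty\log\frac{x_i^\infty}\alpha=\sum_ix_i^*\log\frac{x_i^\infty}\alpha\le\|x^*\|_1\log\frac X\alpha .$$
If $X>M$, this would give $2d\alpha\log2\le d\alpha/e$, which is false.

Choosing the empty set in the definition of Φ shows that $\Phi\le\|x^*\|_1+d\alpha<M$. Let $T$ attain Φ, and let $\Phi<\Phi'<M$. By Lemma III.1(ii), there is $z\in\mathcal M_\alpha$ with $z_T=x_T^*$ and $\|z_{T^c}\|_1\le\Phi'$. In particular, $\|z\|_\infty\le M$.

For $j\in[d]$, choose $v\in\ker A$ with $v\ge0$, $v_j=1$ and $\|v\|_1\le\omega$. Then
$$\log(\alpha/z_j)=\sum_{i\ne j}v_i\log(z_i/\alpha)\le(\omega-1)L .$$
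Combined with $X\le M$, this gives $\log(x_j^\infty/z_j)\le\Lambda$.

By (III.1), we have $\sum_i(x_i^\infty-x_i^*)\log(x_i^\infty/z_i)=0$, and the terms with $i\in T$ are non-negative. With $m:=\|x^\infty_{T^c}\|_1$, the log sum inequality gives
$$m\log\frac m{\Phi'}\le\sum_{j\notin T}x_j^\infty\log\frac{x_j^\infty}{z_j}\le\sum_{j\notin T}x_j^*\log\frac{x_j^\infty}{z_j}\le\Lambda\sigma_T\le\Lambda\Phi' .$$
So $u:=m/\Phi'$ satisfies $u\log u\le\Lambda$. The number $s:=\sqrt{1+\Lambda}$ satisfies $s\log s\le s^2-1=\Lambda$. Whether $u\le s$ or $u>s$, it follows that
$$u\le\frac{\Lambda}{\log s}=\frac{2\Lambda}{\log(1+\Lambda)} .$$
By (III.2), $\Delta\le\tau m$. Letting $\Phi'\downarrow\Phi$ proves (II.2). □

For the lower bound, we retain exactly those entries that are already accurate in a relative sense.

*Proof of Theorem II.2(b).* Let $z\in\mathcal M_\alpha\cup\{x^\infty\}$, let $\delta:=1/\tau$, and set
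$$T:=\{i\in\mathcal S:|\log(z_i/x_i^*)|\le\delta\}.$$
Every $j\notin T$, including every $j\in\mathcal S^c$, satisfies
$$|z_j-x_j^*|\ge(1-e^{-\delta})\max\{z_j,x_j^*\}.$$
Hence $\sigma_T$ and $\|z_{T^c}\|_1$ are both at most $\|z-x^*\|_1/(1-e^{-\delta})$. By Lemma III.3,
$$\Phi\le\sigma_T+\Theta_T\le\frac{1+e^{1-\delta}}{1-e^{-\delta}}\|z-x^*\|_1=\Big(1+\frac{1+e}{e^\delta-1}\Big)\|z-x^*\|_1 .$$
The factor is at most $1+(1+e)\tau\le5\tau$. □

*Proof of Theorem II.2(c).* By (III.3) and (III.4),
$$\|x^\infty_{T^c}\|_1\le\sigma_T+\Theta_T+\chi\sigma_T\le\Theta_T+2\chi\sigma_T .$$
For the lower bounds we may assume $\eta_T<1$. By (II.1), $|n_i|/x_i^*\le\eta_T/(2\tau)\le1/2$ for $i\in T$. Hence $|\log(x_i^\infty/x_i^*)|\le\eta_T/\tau$ on $T$. Lemma III.3 and $e^{-\eta_T}\ge1-\eta_T$ complete the proof. □

*Proof of Corollary II.3.* The inequalities $\sigma_{T_s}\le d\,x^*_{(s+1)}$ and $\Theta_{T_s}\le d\,\theta_{T_s}$ give $\Phi\le2d\varphi$.

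Conversely, let $T$ attain Φ. The set $\{i:x_i^*>\Phi\}$ equals some $T_s$. It is contained in $T$, and $x^*_{(s+1)}\le\Phi$. For $\Phi'>\Phi$, Lemma III.1(ii) provides $z\in\mathcal M_\alpha$ with $z_T=x_T^*$ and $\|z_{T^c}\|_1\le\Phi'$. All entries of $z$ outside $T_s$ are then at most $\Phi'$. Lemma III.3 with $\delta=0$ gives $\theta_{T_s}\le\Phi'$. Hence $\varphi\le\Phi$. □

### C. Proof of the uniform rate

We construct a point of $\mathcal M_\alpha$ lying just above $x^*$ by averaging dual certificates along a chain of supports.

*Proof of Theorem II.4.* (a) Put $\gamma:=1-\hat\varrho>0$ and $\mathcal C:=\mathbb 1+\operatorname{range}(A^\top)$.

*Step 1: certificates.* Let $F\in\mathcal F$ with $F\subset\mathcal S$. Consider the linear program
$$\sup\{s:\ c\in\mathcal C,\ c_F=0,\ c_j\ge s\text{ for }j\notin F\}.$$
It is feasible by Lemma III.2(ii), applied to a target whose minimizer has support $F$. Its dual is $\inf\{\sum_i\nu_i:\nu\in\mathcal N_F^1\}=1-\varrho_F\ge\gamma$. So there is $c^F\in\mathcal C$ that vanishes on $F$ and is at least γ elsewhere.

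Conversely, suppose $c\in\mathcal C$ vanishes on a set $F\ne\emptyset$ and is positive elsewhere. For the target $A\mathbb 1_F$, every feasible $x$ satisfies $\|x\|_1=|F|+\langle c,x\rangle$. The ℓ¹-minimizers are thus the feasible vectors supported in $F$, and $\mathbb 1_F$ is one of them. Lemma III.2(ii) gives $F\in\mathcal F$.

Let $V:=\operatorname{range}(A_{\mathcal S}^\top)$. If $w=A_{\mathcal S}^\top\lambda\ge0$ has a non-empty zero set $Z(w)\subset\mathcal S$, then $Z(w)\in\mathcal F$. This follows from the previous paragraph with $c=c^{\mathcal S}+\epsilon A^\top\lambda$ and small $\epsilon>0$. Note also that $c_{\mathcal S}\in V$ for all $c\in\mathcal C$, because $\mathbb 1_{\mathcal S}\in V$.

*Step 2: a chain of supports.* Put $M:=\|x^*\|_\infty$, $t:=\log(M/\alpha)>0$ and
$$w^0:=t^{-1}\log(M/x^*_{\mathcal S}).$$
Then $w^0\ge0$ and $Z(w^0)\neq\emptyset$, and $w^0\in V$ by Lemma III.2(ii).

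Given $w^k$, let $F_k:=Z(w^k)$. Let $\beta_k$ be the largest number in $[0,1-\sum_{l<k}\beta_l]$ for which
$$w^{k+1}:=w^k-\beta_kc^{F_k}_{\mathcal S}\ge0 .$$
Stop when the weights sum to one. Each $w^{k+1}$ lies in $V$ and vanishes on $F_k$. If the procedure does not stop at step $k$, then $w^{k+1}$ has an additional zero. It therefore stops at some step $q$, with $F_0\subset\dots\subset F_q$.

The convex combination $c:=\sum_{k\le q}\beta_kc^{F_k}$ lies in $\mathcal C$ and satisfies $w^0=c_{\mathcal S}+w^{q+1}$. Hence $c_{\mathcal S}\le w^0$, with equality on $F_q$. If $j\notin F_q$, then $j$ lies in none of the $F_k$, so $c_j\ge\gamma$. Consequently, the point
$$z:=Me^{-tc}=\alpha e^{t(\mathbb 1-c)}\in\mathcal M_\alpha$$
satisfies $z\ge x^*$, agrees with $x^*$ on $F_q$, and is at most $M(\alpha/M)^\gamma$ elsewhere.

*Step 3: conclusion.* By (III.1), $\sum_i(x_i^\infty-x_i^*)\log(x_i^\infty/z_i)=0$. This is the Pythagorean identity [14]
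$$B_E(x^*,z)=B_E(x^*,x^\infty)+B_E(x^\infty,z).$$
All summands of $B_E$ are non-negative, and $z\ge x^*$. Therefore
$$\|x^\infty_{\mathcal S^c}\|_1\le B_E(x^*,x^\infty)\le B_E(x^*,z)\le\sum_i(z_i-x_i^*)\le dM(\alpha/M)^\gamma .$$
Now apply (III.2).

(b) Since $\tau\le\chi$ and $1-\hat\varrho\ge\gamma(A)$, part (a) shows that $p=\gamma(A)$ is admissible. Choose $y$ with $1-\varrho_{\mathcal S}=\gamma(A)$. By Lemma III.1(iii), $\theta_{\mathcal S}\asymp\alpha^{\gamma(A)}$ as $\alpha\to0$. Once $\theta_{\mathcal S}<\min_{i\in\mathcal S}x_i^*$, we have $\varphi=\theta_{\mathcal S}$. Corollary II.3 then excludes every larger exponent. □

### D. Proof of sharpness

*Proof of Proposition II.5.* (i) Fix $K\ge1$ and let $\alpha\to0$. Put $\ell:=\log(1/\alpha)$ and $\delta:=2\log\ell/\ell$, and let
$$g:=(K,-K-\tfrac12,1,-\delta),\qquad\xi:=(1,1,0,\sqrt\alpha).$$
Take $B\in\mathbb R^{3\times4}$ with kernel spanned by $g$, and set $A=[B,-B]$ and $y=B\xi$. The directional derivatives of the ℓ¹-norm at ξ along $g$ and $-g$ are $\frac12-\delta$ and $\frac32+\delta$. Both are positive for small α, so $x^*=(\xi,0)$. The description of the circuits in the last remark of Section II gives
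$$\tau=\|g\|_1,\qquad\chi=\tau/\delta,\qquad\omega\le2 .$$

The vector $w=(\ell,\ell,\ell/2,0)$ is orthogonal to $g$, so $\alpha(e^w,e^{-w})\in\mathcal M_\alpha$. This point agrees with $x^*$ on $T=\{1,2\}$. By Lemma III.1(ii), $\Phi\le(2+o(1))\sqrt\alpha$.

Write $x^\infty=(p,q)$ and $p-q=\xi+rg$. By (III.1) and $p_iq_i=\alpha^2$, the number $r$ is the zero of the increasing function
$$f(s)=\sum_ig_i\operatorname{arsinh}\frac{\xi_i+sg_i}{2\alpha}.$$
At $r_0:=\sqrt\alpha/(2\delta)$, we have $\xi+r_0g=(1+o(1),1+o(1),r_0,\sqrt\alpha/2)$. Thus
$$f(r_0)=-\frac\ell2+\Big(\frac\ell2-\log(2\delta)\Big)-\frac{\delta\ell}2+o(1)=-\log(4\log\ell)+o(1)<0 .$$
It follows that $r>r_0$ and
$$\Delta\ge\|g\|_1r_0=\frac{\chi\sqrt\alpha}2\ge\frac{\chi\Phi}{4+o(1)} .$$
Finally, $\ell\le\Lambda\le(2+o(1))\ell$, so $2\tau\Lambda/\log(1+\Lambda)\le(8+o(1))\chi$. This proves (i).

(ii) Let $K\ge3$, let $\ker A$ be spanned by $g=(K,-K,1)$, and take $y=A(1,1,0)^\top$ and $\alpha=1$. Then $x^*=(1,1,0)$, $\tau=2K+1$ and $\Phi=1$. We have $x^\infty=x^*+rg$ with $0<r<1/K$, and (III.1) gives
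$$1=r\Big(\frac{1+Kr}{1-Kr}\Big)^K\ge re^{2K^2r}.$$
Hence $r\le\log K/K^2$, and $\Delta=\tau r\le6\log\tau/\tau$.

(iii) Let $A=(\delta,1)$, $y=\delta$ and $\alpha=1$, with $\delta\downarrow0$. Then $x^*=(0,\delta)$ and $\tau=1+\delta$. The choice $T=\emptyset$ gives $\Phi\le\delta$. By (III.1), $x^\infty=(r,\delta(1-r))$ with $r=(\delta(1-r))^\delta$. Since $(\delta/2)^\delta\to1$, this forces $\Delta\ge r\ge1/2$ for small δ. □

### E. Proof of the null-space properties

*Proof of Lemma III.1.* (i) By uniqueness and Lemma III.2(ii), no nonzero kernel vector is supported in $\mathcal S$. A conforming decomposition shows that the supremum $1+\tilde\varrho$ of $\|n\|_1/\|n_{\mathcal S^c}\|_1$ over $\mathcal N_{\mathcal S}\setminus\{0\}$ is attained at a circuit. Smaller sets $T$ give no larger ratio, since $\mathcal N_T\subset\mathcal N_{\mathcal S}$ and $T^c\supset\mathcal S^c$.

(ii) This is an instance of geometric programming duality [15]. The affine space
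$$W:=\{w\in\operatorname{range}(A^\top):w_T=\log(x_T^*/\alpha)\}$$
is non-empty by Lemma III.2(ii), so the infimum is finite. If $T^c=\emptyset$, both sides vanish.

Otherwise, let $p$ range over the probability vectors on $T^c$, and write $H(p)=-\sum_jp_j\log p_j$. The function $\langle p,w_{T^c}\rangle+H(p)$ is affine in $w$. It is continuous and concave in $p$, which ranges over a compact convex set. Its maximum over $p$ is $\log\sum_{j\notin T}e^{w_j}$. The minimax theorem [16] therefore gives
$$\inf_{w\in W}\log\sum_{j\notin T}e^{w_j}=\sup_p\Big(H(p)+\inf_{w\in W}\langle p,w_{T^c}\rangle\Big).$$
If $p=n_{T^c}$ for some $n\in\ker A$, then $\langle p,w_{T^c}\rangle=\sum_{i\in T}n_i\log(\alpha/x_i^*)$ for all $w\in W$. If not, then $A_{T^c}p\notin\operatorname{range}(A_T)$. In that case some λ satisfies $A_T^\top\lambda=0$ and $\langle\lambda,A_{T^c}p\rangle\ne0$, so the inner infimum is $-\infty$. Exponentiating and multiplying by α proves the claim.

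(iii) The polyhedron $\mathcal N_T^1$ is the sum of its recession cone and the convex hull of a finite set $Q$. The function $\log\pi_T$ is affine in $n$, and by (ii) it is bounded above on $\mathcal N_T^1$. Hence $\theta_T=\max_{n\in Q}\pi_T(n)$ for every α. The exponent of α in $\pi_T(n)$ is $\sum_{i=1}^dn_i$.

For $T=\mathcal S$, the recession directions are supported in $\mathcal S$ and so have sum zero. The smallest exponent is therefore $1-\varrho_{\mathcal S}$. For $n\in Q$ and small $\epsilon>0$, the point $x^*+\epsilon n$ is feasible and not supported in $\mathcal S$. By Lemma III.2(ii), it is not an ℓ¹-minimizer, so $\sum_in_i>0$. □
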